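\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{openproblem}{Open Problem}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill\rule{0.5em}{1.5ex}\medskip}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\Sieve}{\textsc{Sieve}}
\newcommand{\Smooth}{\textsc{Smooth}}

\title{The Optimal Number of Flips for Testing and Estimation\\ with a Bag of Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\pi$ and $\pi'$ be two bags of coins, that is, two arbitrary
distributions of biases in $[1/4,3/4]$, or of bias vectors in
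$[1/4,3/4]^k$ for a fixed $k$. An algorithm may draw coins and flip them
adaptively, but it never sees a bias. We determine, up to a constant
factor, the number of flips needed to distinguish $\pi$ from $\pi'$. The
answer is a geometric formula. It contains an entropy term that
generalizes the iterated logarithm in the cost of deciding the bias of one
coin. From this formula, we obtain the optimal error for estimating any
continuous linear functional over any closed convex class of bags, for
every budget and every confidence. For example, estimating a Lipschitz
density of biases at a point to within $\eta$ takes $\Theta(\eta^{-4})$
flips if $k=1$, $\Theta(\eta^{-4}\log(1/\eta)\log\log(1/\eta))$ flips if
$k=2$, and $\Theta(\eta^{-k-2})$ flips if $k\geq 3$.
\end{abstract}

\section{Introduction}

Let $q\in[1/4,3/4]$ be a known number, and take a coin whose probability
$p\neq q$ of heads is unknown. If $\eps=|p-q|$ is given, then
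$\Theta(1/\eps^2)$ flips are necessary and sufficient to find the sign of
$p-q$ with constant error probability. Da Silveira and Smid~\cite{ss}
treat the case in which $\eps$ is not given. Their algorithm tries the
accuracies $2^{-i}$ in turn and allows attempt $i$ an error probability
proportional to $\delta/i^2$. It makes
$O((\log\log(1/\eps)+\log(1/\delta))/\eps^2)$ flips in expectation. They
ask if the iterated logarithm can be avoided. By a theorem of
Farrell~\cite{farrell}, it cannot; see also Chen and Li~\cite{cl}.

Such a decision is often the inner step of a larger task, in which the
coin is drawn from a population and the question concerns the population.
The coin may be a scenario in a nested simulation, an item shown to crowd
workers, or an arm of an infinite-armed bandit. These tasks have been
analyzed one at a time. Lee and Valiant~\cite{lv} find the cost of
estimating the fraction of coins with $p>1/2$, given a lower bound on
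$|p-1/2|$. Giles and Haji-Ali~\cite{gh} estimate such a fraction to within
$\eta$ from $O(\eta^{-2}\log^2(1/\eta))$ samples when the density is
bounded. The search for a rare coin is studied in~\cite{ck,jhr}. The cost
of estimating the average of a function $f(p)$ depends delicately on $f$:
two convex functions with the same concentration of curvature can have
costs $\eta^{-2}$ and $\eta^{-2}\log\log(1/\eta)$~\cite{curv}.

When samples are observed directly, such questions have a common answer.
Two distributions at Hellinger distance $H$ are distinguished by
$\Theta(1/H^2)$ samples, and this fact determines the optimal error for
linear functionals over convex classes~\cite{dl,jn}. For populations of
coins, we know of no corresponding formula. Wang et al.~\cite{wbhjt} give,
for Gaussian noise, a general lower bound in terms of a Wasserstein
distance, and they point out that it can be loose. Lee and
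Valiant~\cite{lv} obtain an optimal estimator for the mixing weight of two
known populations from a linear program over stopping rules, subject to a
cap on the number of flips per coin. This does not reveal how the cost
depends on the populations. We give a formula that holds for all
populations whose biases stay away from $0$ and $1$.

Here is the model. Fix an integer $k\geq1$, and let $\Omega=[1/4,3/4]^k$.
A \emph{coin} has a bias $p\in\Omega$, and one flip returns $k$
independent bits with means $p_1,\ldots,p_k$. Ordinary coins have $k=1$. A
\emph{bag} is a Borel probability measure on $\Omega$. An algorithm may
draw coins, whose biases are independent samples from the bag. At any
time, it may flip any coin drawn so far, and it may use random bits. Only
flips are counted. We write $|\cdot|$ for the maximum norm and $\log$ for
the binary logarithm. The letters $C$ and $c$ denote positive constants
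that may change from line to line. They depend only on $k$, as do the
constants in asymptotic notation.

To distinguish two bags $\pi$ and $\pi'$, one could measure every coin to
one fixed accuracy and then apply an ordinary test. It is better to choose
a few regions in which the bags differ, and to drop a coin as soon as it
seems to lie in none of them. Each halving of the scale then carries a
risk of dropping a useful coin. This risk has to be divided among the
scales, as in~\cite{ss}. The next definitions measure the gain and the
cost of this approach.

Let $\mu=(\pi+\pi')/2$. A \emph{cube} is a closed dyadic subcube $Q$ of
$[0,1]^k$. Its side length is $\ell_Q$, and $tQ$ is the concentric closed
box with side length $t\ell_Q$. A \emph{bump} on $Q$ is a $C^2$ function
on $\IR^k$ that vanishes outside $3Q$ and whose partial derivatives of
order $j$ are bounded in absolute value by $\ell_Q^{-j}$, for $j=0,1,2$.
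The \emph{contrast} of $Q$ is
\[ \theta(Q)=\sup_{\psi\ \text{a bump on}\ Q}
   \frac{\left(\int\psi\,d\pi-\int\psi\,d\pi'\right)^2}{\mu(7Q)} ,
\]
where $0/0=0$. A \emph{target set} is a nonempty finite set $\cI$ of cubes
$I$ whose enlargements $7I$ are pairwise disjoint and have positive
$\mu$-measure. Its \emph{tree} $\cT$ consists of all cubes that contain a
member of $\cI$; the leaves of $\cT$ are the members of $\cI$. For
$Q\in\cT$, let
\[ w_Q=\frac{\mu(7Q)}{\ell_Q^2}
   \qquad\text{and}\qquad
   W_Q=\sum_{Q'\in\cT,\ Q'\subseteq Q}w_{Q'} .
\]
Define
\begin{equation}\label{eqD}
 \price(\cI)=\int\max_{Q\in\cT:\ p\in7Q}
      \frac{1+\ln(W_Q/w_Q)}{\ell_Q^2}\,d\mu(p),
 \qquad
 D(\pi,\pi')=\sup_{\cI}\frac{\sum_{I\in\cI}\theta(I)}{\price(\cI)} .
\end{equation}
Our results are as follows.
\begin{enumerate}
\item For any two distinct bags, $\Theta(1/D(\pi,\pi'))$ flips are
      necessary and sufficient to distinguish them
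      (Theorem~\ref{thmTest}). The bags may be atomic, singular, or
      spread over any number of scales.
\item Let $F$ be a continuous affine functional on a closed convex class
      $\cP$ of bags. With $B$ flips and confidence $1-\delta$, the optimal
      error for estimating $F$ is, up to a constant factor,
      \[ \sup\left\{|F(\pi)-F(\pi')| : \pi,\pi'\in\cP,\
          D(\pi,\pi')\leq\ln(1/\delta)/B\right\}
      \]
      (Theorem~\ref{thmEst}). This covers the average of any continuous
      function over all bags, and the average of any integrable function
      locally around any one bag.
\item We evaluate the formula in two cases. Distinguishing a bag from one
      that contains only the bias $q$ takes $\Theta(1/\eps^2)$ flips,
      where $\eps$ is the weak $L^2$ norm of $p-q$
      (Theorem~\ref{thmWeak}). For estimating a Lipschitz density at a
      point, hiding the biases costs a factor $1/\eta$ if $k=1$, a factor
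      $\log(1/\eta)\log\log(1/\eta)$ if $k=2$, and a constant factor if
      $k\geq3$ (Theorem~\ref{thmDens}).
\end{enumerate}

Several ingredients come from earlier work. The logarithm in (\ref{eqD})
is a version, for trees, of the gap entropy of Chen and Li~\cite{cl},
which was recently shown to govern best-arm
identification~\cite{akl,yzz}. Lemma~\ref{lemKraft} extends the
change-of-measure argument of~\cite{farrell,cl} to arbitrary stopping
rules. A reduction from many coins to one appears in~\cite{lv}. The
subroutine \Smooth{} is the estimator of Blanchet and Glynn~\cite{bg}, and
the passage from testing to estimation follows the pattern
of~\cite{dl,jn}. The main new step is Lemma~\ref{lemOne}, which shows that
no stopping rule gains more than $O(D)$ information per flip.

\section{The Algorithm}\label{secAlg}

The algorithm in this section handles one coin. Its parameters are the
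measure $\mu$, a target set $\cI$ with tree $\cT$, and a bump $\psi_I$ and
a real number $a_I$ for each $I\in\cI$. It returns an unbiased estimate of
$\sum_I a_I\psi_I(p)$.

We first divide the risk among the cubes. Let $A=2\ln(32k)$ and, for
$Q\in\cT$, let
\[ b_Q=\prod_{Q'\supsetneq Q}\left(1-\frac{w_{Q'}}{W_{Q'}}\right),\qquad
   \alpha_Q=b_Q\,\frac{w_Q}{W_Q},\qquad
   n_Q=A\cdot\frac{1+\ln(1/\alpha_Q)}{\ell_Q^2}.
\]
If $Q'$ is a child of $Q$, then $\alpha_Q=b_Q-b_{Q'}$. Hence the numbers
$\alpha_Q$ along any path from the root sum to at most $1$.

Think of an infinite \emph{main sequence} of flips, and let $\hat p_t$ be
the mean of its first $t$ flips. Only times $t$ that are powers of two are
used. A leaf $I$ is \emph{rejected} at time $t$ if
\begin{itemize}
\item $t\geq A/\ell_I^2$ and $\hat p_t\notin5I$, or
\item some $Q\in\cT$ has a child $Q'\supseteq I$ with $t\geq n_Q$ and
      $\hat p_t\notin5Q'$.
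\end{itemize}
The leaf \emph{survives} time $t$ if it is not rejected at or before time
$t$. Its \emph{deadline} $d_I$ is the least power of two
$t\geq A/\ell_I^2$ such that, for a coin drawn from $\mu$,
\begin{equation}\label{eqDead}
 \Pr\nolimits_\mu(p\notin7I\text{ and $I$ survives time }t)\leq\mu(7I).
\end{equation}
The deadline exists, because the left-hand side tends to $0$.

Let $\gamma_I(p)$ be the probability that $I$ survives time $d_I$ when the
bias is $p$. This is a known polynomial in $p$. Let
$\Omega'=[1/8,7/8]^k$, and fix a smooth function $\xi$ that equals $1$ on
$\Omega$ and vanishes outside $\Omega'$. Let
$\varphi_I=\xi\psi_I/\gamma_I$ on $3I\cap\Omega'$ and $\varphi_I=0$
elsewhere. We will see that $\gamma_I\geq3/4$ on $3I\cap\Omega'$.

\bigskip\noindent
\fbox{\textbf{Algorithm} \Sieve}
\begin{quote}
\begin{tabbing}
$t=1$; $Z=0$; $\cA=\cI$;\\
{\bf while} $\cA\neq\emptyset$\\
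{\bf do} \= extend the main sequence to length $t$;\\
 \> delete from $\cA$ all leaves that are rejected at time $t$;\\
 \> {\bf for each} $I\in\cA$ with $d_I=t$\\
 \> {\bf do} $Z=Z+a_I\cdot\Smooth(\varphi_I,\ell_I)$; delete $I$ from $\cA$\\
 \> {\bf endfor};\\
 \> $t=2t$\\
{\bf endwhile};\\
return $Z$
\end{tabbing}
\end{quote}

\noindent
\fbox{\textbf{Algorithm} $\Smooth(\varphi,\ell)$}

\smallskip\noindent
{\bf Comment:} Each call uses new flips, which are not part of the main
sequence.
\begin{quote}
\begin{tabbing}
choose an integer $i\geq0$ with probability $2/3^{i+1}$;\\
make $2^i/\ell^2$ flips, and let $X$ be their mean;\\
{\bf if} $i=0$\\
{\bf then} $\Delta=\varphi(X)$\\
{\bf else} \= let $X'$ and $X''$ be the means of the two halves of these flips;\\
 \> $\Delta=\varphi(X)-(\varphi(X')+\varphi(X''))/2$\\
{\bf endif};\\
return $3^{i+1}\Delta/2$
\end{tabbing}
\end{quote}

\section{The Analysis of Algorithm \Sieve}\label{secAn}

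We use two facts about the flips of one coin. The first is Hoeffding's
inequality~\cite{hoeffding}, applied to each coordinate.

\begin{lemma}[Hoeffding]\label{lemH}
For $p\in[0,1]^k$ and $x>0$, we have
$\Pr_p(|\hat p_t-p|\geq x)\leq2ke^{-2tx^2}$.
\end{lemma}

For a sequence of $n\geq1$ flips whose sum is the vector $S$, define
\[ L(p)=\prod_{a=1}^kp_a^{S_a}(1-p_a)^{n-S_a},\qquad
   s(p)=\sqrt n+|S-np|,\qquad \rho(p)=1/s(p).
\]
The second fact says that, near $p$, the likelihood $L$ is smooth at the
scale $\rho(p)$.

\begin{lemma}\label{lemL}
\begin{enumerate}
\item For all $x,p\in\IR^k$, we have $|\rho(x)-\rho(p)|\leq|x-p|$.
\item For $p\in\Omega'$ and $j=1,2$, the partial derivatives of order $j$
      of $L$ at $p$ are at most $Cs(p)^jL(p)$ in absolute value.
\item For $x,p\in\Omega'$ and $z=|x-p|\,s(p)$, we have
      $|\ln L(x)-\ln L(p)|\leq C(z+z^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
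The first claim follows from $|s(x)-s(p)|\leq n|x-p|$ and
$s(x)s(p)\geq n$. On $\Omega'$, we have
$\partial_a\ln L=(S_a-np_a)/(p_a(1-p_a))$, and the second derivatives of
$\ln L$ are at most $64n$ in absolute value. Since $n\leq s(p)^2$, this
gives the second claim and, by Taylor's theorem, the third.
\end{proof}

A point lies in $7Q$ for at most $8^k$ cubes $Q$ of each side length.
Summing a geometric series, we get, for every target set,
\begin{equation}\label{eqSum}
 \sum_{Q\in\cT}w_Q\leq C\int\max_{Q\in\cT:\ p\in7Q}\ell_Q^{-2}\,d\mu(p)
 \leq C\price(\cI).
\end{equation}
Since the root belongs to $\cT$, we have $\price(\cI)\geq1$. Also,
$\theta(I)\leq4\mu(7I)$. Therefore $\sum_{I\in\cI}\theta(I)\leq4$ and
$D\leq4$. If $\pi\neq\pi'$, then $D>0$, because the bumps on the root
separate the measures on $\Omega$.

\subsection{The Survival Probability}

Fix a leaf $I$ and a point $p\in3I\cap\Omega'$. If $I$ is rejected at time
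$t$ because of a cube $Q$, then $t\geq n_Q$ and
$|\hat p_t-p|\geq\ell_Q/2$. By Lemma~\ref{lemH}, the probability that this
ever happens is at most
\[ \sum_{i\geq0}2ke^{-2^in_Q\ell_Q^2/2}\leq4ke^{-n_Q\ell_Q^2/2}
   \leq\alpha_Q/8 .
\]
Similarly, the first rule rejects $I$ with probability at most $1/8$.
Thus, $\gamma_I(p)\geq3/4$.

Next we bound the derivatives of $\gamma_I$. Let $E_t$ be the event that
$I$ is first rejected at time $t$, so that
$1-\gamma_I(p)=\sum_{t\leq d_I}\Pr_p(E_t)$. The event $E_t$ depends only
on the first $t$ flips, and it implies $|\hat p_t-p|\geq\ell_I$. For $t$
flips, $\IE_p(s(p)^4)\leq Ct^2$. By Lemma~\ref{lemL} and the
Cauchy--Schwarz inequality, a partial derivative of order $j\in\{1,2\}$ of
$\Pr_p(E_t)$ is at most
\[ Ct^{j/2}\sqrt{\Pr\nolimits_p(E_t)}\leq Ct^{j/2}e^{-t\ell_I^2}
\]
in absolute value. The sum of these bounds over all powers of two is at
most $C\ell_I^{-j}$. It follows that $\varphi_I/C$ is a bump on $I$.

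\subsection{The Mean and the Second Moment}

Let $p\in\Omega$, and consider the call $\Smooth(\varphi_I,\ell_I)$. Let
$\Delta_i$ be the value of $\Delta$ when $i$ is chosen. We have
$|\Delta_0|\leq C$. For $i\geq1$, we have $X=(X'+X'')/2$, so Taylor's
theorem gives $|\Delta_i|\leq C|X'-X''|^2/\ell_I^2$. Hence
$\IE_p(\Delta_i^2)\leq C4^{-i}$ for all $i$. The output therefore has
second moment at most $C\sum_i(3/4)^i\leq C$. Its mean is the telescoping
sum
\[ \sum_{i\geq0}\IE_p(\Delta_i)
   =\lim_{t\to\infty}\IE_p(\varphi_I(\hat p_t))=\varphi_I(p).
\]
The call makes at most $\sum_i(2/3)^i/\ell_I^2=3/\ell_I^2$ flips in
expectation.

Algorithm \Sieve{} makes this call with probability $\gamma_I(p)$, so
\begin{equation}\label{eqMean}
 \IE_p(Z)=\sum_{I\in\cI}a_I\psi_I(p).
\end{equation}
Given the main sequence, the outputs of the calls are independent. At most
one of them has a nonzero mean, because the sets $3I$ are disjoint. All
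cross terms therefore vanish, and
\begin{equation}\label{eqVar}
 \IE_p(Z^2)\leq C\sum_{I\in\cI}a_I^2\gamma_I(p).
\end{equation}
Finally, (\ref{eqDead}) gives
\begin{equation}\label{eqLeak}
 \int\gamma_I\,d\mu\leq2\mu(7I).
\end{equation}

\subsection{The Expected Number of Coin Flips}

Let the coin be drawn from $\mu$. By (\ref{eqLeak}) and (\ref{eqSum}), the
calls to \Smooth{} make at most $6\sum_Iw_I\leq C\price(\cI)$ flips in
expectation. It remains to bound the length of the main sequence.

Let $T(p)=\max\{n_Q:Q\in\cT,\ p\in7Q\}$. Exchanging two summations, we get
\[ \sum_{Q\in\cT}w_Q\ln\frac1{b_Q}
   =\sum_{Q\in\cT\setminus\cI}(W_Q-w_Q)\ln\frac{W_Q}{W_Q-w_Q}
   \leq\sum_{Q\in\cT}w_Q .
\]
Since $\ln(1/\alpha_Q)=\ln(W_Q/w_Q)+\ln(1/b_Q)$, it follows that
\[ \int T\,d\mu\leq A\price(\cI)+A\sum_{Q\in\cT}w_Q\leq C\price(\cI).
\]

Let $G_t$ be the event that some leaf $I$ with $p\notin7I$ survives time
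$t$. For such a leaf, there is a cube $Q$ with a child $Q'\supseteq I$
such that $p\in7Q\setminus7Q'$. If $t\geq T(p)$, then survival forces
$\hat p_t\in5Q'$, and hence
$|\hat p_t-p|\geq\ell_Q/2\geq1/\sqrt{T(p)}$. So
$\Pr_p(G_t)\leq2ke^{-2t/T(p)}$ for $t\geq T(p)$. Summing over the powers
of two gives
\begin{equation}\label{eqG}
 \sum_tt\Pr\nolimits_\mu(G_t)\leq C\int T\,d\mu\leq C\price(\cI).
\end{equation}

If the main sequence is extended from length $t$ to length $2t$, then
either $G_t$ occurs, or $p\in7I$ for a leaf with $d_I\geq2t$. Its expected
length is thus at most
\[ 1+2\sum_tt\Pr\nolimits_\mu(G_t)+\sum_{I\in\cI}\mu(7I)\,d_I .
\]
In the last sum, the leaves with $d_I<2A/\ell_I^2$ contribute at most
$2A\sum_Iw_I$. For every other leaf, (\ref{eqDead}) fails at
$t=d_I/2\geq A/\ell_I^2$. For a fixed $t$, the events in (\ref{eqDead})
that belong to these leaves are contained in $G_t$. They are disjoint,
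because each implies $\hat p_t\in5I$. These leaves therefore contribute at
most $2\sum_tt\Pr_\mu(G_t)$. By (\ref{eqSum}) and (\ref{eqG}), Algorithm
\Sieve{} makes at most $C\price(\cI)$ flips in expectation.

Call a triple $(g,V,N)$ of continuous functions on $\Omega$
\emph{realizable} if some algorithm for one coin has, at every bias $p$,
an output with mean $g(p)$ and second moment at most $V(p)$, and makes at
most $N(p)$ flips in expectation.

\begin{lemma}\label{lemUp}
For any bags $\pi\neq\pi'$, there are numbers $H\in(0,4]$ and $P\geq1$
with $H/P\geq D(\pi,\pi')/2$, and a realizable triple with
\[ \int g\,d\pi-\int g\,d\pi'=H,\qquad \int V\,d\mu\leq CH,\qquad
   \int N\,d\mu\leq CP .
\]
\end{lemma}
\begin{proof}
Choose a target set and bumps that attain at least half of the supremum in
(\ref{eqD}). Let $P=\price(\cI)$,
$a_I=\int\psi_I\,d(\pi-\pi')/\mu(7I)$, and $H=\sum_Ia_I^2\mu(7I)$. Let $g$
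and $V$ be the right-hand sides of (\ref{eqMean}) and (\ref{eqVar}). Let
$N(p)$ be $3\sum_I\gamma_I(p)/\ell_I^2$ plus the expected length of the
main sequence. This length is bounded, so $N$ is a polynomial. The claims
follow from (\ref{eqLeak}) and the bound on the number of flips.
\end{proof}

\section{The Lower Bound}

Write $D=D(\pi,\pi')$, $\pi=(1+h)\mu$, and $\pi'=(1-h)\mu$, where
$|h|\leq1$ and $\int h\,d\mu=0$. For a sequence of flips with likelihood
$L$, let
\[ M=\frac{\int hL\,d\mu}{\int L\,d\mu}.
\]
The likelihood ratios of this sequence under $\pi$ and $\pi'$, relative to
$\mu$, are $1+M$ and $1-M$.

\begin{lemma}\label{lemOne}
Let one coin be drawn from $\mu$ and flipped until a bounded stopping time
$\tau\geq1$. Then the final sequence satisfies
$\IE_\mu(M^2)\leq CD\cdot\IE_\mu(\tau)$.
\end{lemma}

We prove this in Sections~\ref{secInfo}--\ref{secCost}. We first bound
$\IE_\mu(M^2)$ by a weighted sum of contrasts. We then break this sum into
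target sets, and show that the stopping rule pays their prices.

\subsection{The Information in One Coin}\label{secInfo}

For every cube $Q$ that meets $\Omega$, fix a point $x_Q\in Q\cap\Omega$.
A sequence of flips \emph{resolves} $Q$ if
$32\ell_Q\leq\rho(x_Q)\leq128\ell_Q$. All points of $7Q$ are within
distance $4\ell_Q$ of $x_Q$, and $\rho\leq1$. By Lemma~\ref{lemL}, a
resolved cube satisfies $7Q\subseteq\Omega'$ and
\begin{equation}\label{eqRes}
 28\ell_Q\leq\rho(p)\leq132\ell_Q,\qquad
 cL(x_Q)\leq L(p)\leq CL(x_Q)\qquad\text{for all }p\in7Q.
\end{equation}
Hence each point lies in $7Q$ for at most $C$ resolved cubes, and these
cubes have comparable sizes. The resolved cubes cover $\Omega$: for
$p\in\Omega$, a cube containing $p$ with $40\ell_Q\leq\rho(p)<80\ell_Q$ is
resolved.

Fix a sequence, and let sums over $Q$ range over the cubes it resolves.
Let $\chi_Q\geq0$ be a scaled copy of one fixed smooth function, with
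$\chi_Q=1$ on $Q$ and $\chi_Q=0$ outside $3Q$. Fix a smooth function
$\zeta$ on $\IR$ with $\zeta(y)=1/y$ for $y\geq1$. The functions
$\phi_Q=\chi_Q\cdot\zeta(\sum_{Q'}\chi_{Q'})$ sum to $1$ on $\Omega$. By
(\ref{eqRes}) and Lemma~\ref{lemL}, the function $\phi_QL/(CL(x_Q))$ is a
bump on $Q$. Therefore
\begin{align*}
 \left(\int hL\,d\mu\right)^2
 &\leq C\left(\sum_QL(x_Q)\sqrt{\theta(Q)\mu(7Q)}\right)^2\\
 &\leq C\sum_QL(x_Q)\theta(Q)\cdot\sum_QL(x_Q)\mu(7Q)\\
 &\leq C\sum_QL(x_Q)\theta(Q)\cdot\int L\,d\mu .
\end{align*}
Divide by $\int L\,d\mu$ and sum over all possible final sequences. This
gives
\begin{equation}\label{eqInfo}
 \IE_\mu(M^2)\leq C\sum_Q\lambda_Q\theta(Q),\qquad\text{where }
 \lambda_Q=\Pr\nolimits_{x_Q}(\text{the final sequence resolves }Q).
\end{equation}
Only finitely many $\lambda_Q$ are nonzero.

\subsection{Forming Target Sets}

Let $s_t$ and $\rho_t$ belong to the first $t$ flips, and let
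\[ R(x)=\min_{1\leq t\leq\tau}\rho_t(x).
\]
This is the finest scale reached at $x$, and it is $1$-Lipschitz in $x$.
Doob's $L^2$ inequality and Wald's second identity, applied to each
coordinate of $S-tp$, give
\begin{equation}\label{eqDoob}
 \IE_p\left(R(p)^{-2}\right)\leq C\,\IE_p(\tau).
\end{equation}
Moreover, there is a constant $c_1\in(0,1)$ such that, for all
$x,p\in\Omega'$ and $r\geq|x-p|$ with $r>0$,
\begin{equation}\label{eqHar}
 \Pr\nolimits_p(R(x)\leq r)\geq c_1\Pr\nolimits_x(R(x)\leq r).
\end{equation}
To see this, split the event according to the prefix at which
$s_t(x)\geq1/r$ first holds. One flip changes $s_t(x)$ by at most $2$, and
$s_1(x)\leq2$. So this prefix has $|x-p|\,s_t(x)\leq3$, and the third
claim of Lemma~\ref{lemL} applies to it.

Let $u_Q=\Pr_{x_Q}(R(x_Q)\leq256\ell_Q)$, and note that
$u_Q\geq\lambda_Q$. For $m\geq0$, let $\cG_m$ be the set of cubes with
$\lambda_Q>0$, $\mu(7Q)>0$, and $2^{-m-1}<u_Q\leq2^{-m}$. Every nonzero
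term of (\ref{eqInfo}) belongs to one of these sets.

\begin{lemma}\label{lemPack}
If every target set contained in $\cG_m$ has price at most $P$, then
$\sum_{Q\in\cG_m}\lambda_Q\theta(Q)\leq C2^{-m}DP$.
\end{lemma}
\begin{proof}
Fix a point $p$, and let $Q_0$ be a largest cube in $\cG_m$ with
$p\in7Q_0$, if there is one. Write $x_0=x_{Q_0}$ and $\ell_0=\ell_{Q_0}$.
By (\ref{eqRes}), the bounded overlap of the resolved cubes, and
(\ref{eqHar}),
\begin{align*}
 \sum_{Q\in\cG_m:\ p\in7Q}\lambda_Q
 &\leq C\sum_{Q\in\cG_m:\ p\in7Q}
     \Pr\nolimits_p(\text{the final sequence resolves }Q)\\
 &\leq C\Pr\nolimits_p(R(p)\leq132\ell_0)\\
 &\leq C\Pr\nolimits_{x_0}(R(p)\leq132\ell_0)\ \leq\ Cu_{Q_0}.
\end{align*}
Thus, for some constant $C_0$, this sum is at most $C_02^{-m}$ for every
$p$.

Mark each $Q\in\cG_m$ independently with probability
$2^m\lambda_Q/(2^{k+1}C_0)$. Keep a marked cube $Q$ unless another marked
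cube $Q'$ has $\ell_{Q'}\geq\ell_Q$ and $7Q'\cap7Q\neq\emptyset$. Any such
$7Q'$ contains one of the $2^k$ corners of $7Q$. Hence a marked cube is
kept with probability at least $1/2$. The kept cubes, if there are any,
form a target set, so their contrasts sum to at most $DP$. The lemma
follows by taking expectations.
\end{proof}

\subsection{The Price of a Target Set}\label{secCost}

For a function $T$ on $\Omega$, let
$K_Q(T)=\ell_Q^2\cdot\inf_{p\in7Q\cap\Omega}T(p)$.

\begin{lemma}\label{lemPrice}
Let $\cI$ be a target set. Assume that $K_Q(T)\geq1$ for all $Q\in\cT$,
and that $\sum_{Q\supseteq I}e^{-K_Q(T)}\leq\kappa$ for all $I\in\cI$.
Then $\price(\cI)\leq(1+C\kappa)\int T\,d\mu$.
\end{lemma}
\begin{proof}
We have $1+\ln z\leq K+ze^{-K}$ for all $z>0$ and all $K$. So the
integrand in the definition of the price is at most
\[ T(p)+\sum_{Q\in\cT:\ p\in7Q}\frac{W_Q}{w_Q\ell_Q^2}\,e^{-K_Q(T)} .
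\]
The integral of the sum is
$\sum_QW_Qe^{-K_Q(T)}\leq\kappa\sum_Qw_Q$. By the first inequality in
(\ref{eqSum}) and $K_Q(T)\geq1$, this is at most $C\kappa\int T\,d\mu$.
\end{proof}

For example, one may choose $T$ so that $K_Q(T)\geq1+2\ln(i+1)$ whenever
$\ell_Q=2^{-i}$. This is the division of the risk used in~\cite{ss}. It
shows that the logarithm in (\ref{eqD}) increases the price by at most an
iterated logarithm of the finest scale. For the lower bound, we extract
$T$ from the stopping rule.

\begin{lemma}\label{lemKraft}
There are Borel functions $T_0,T_1,\ldots$ on $\Omega$ with the following
properties.
\begin{enumerate}
\item For all $p\in\Omega$, we have
      $\sum_m2^{-m}T_m(p)\leq C\,\IE_p(\tau)$.
\item For all $I\in\cG_m$, every cube $Q\supseteq I$ has $K_Q(T_m)\geq1$,
      and $\sum_{Q\supseteq I}e^{-K_Q(T_m)}\leq C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c_0=c_1/4$. For $j\geq0$, let $t_j(p)$ be the least $t\geq0$ with
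$\Pr_p(R(p)^{-2}>t)\leq c_02^{-j}$. For each $t$, the numbers $2^{-j}$
with $t<t_j(p)$ sum to at most $(2/c_0)\Pr_p(R(p)^{-2}>t)$. Integrating
over $t$ and using (\ref{eqDoob}), we get
$\sum_j2^{-j}t_j(p)\leq C\,\IE_p(\tau)$. Define
\[ T_m(p)=260^2\,C_1\sum_{j=0}^m(m-j+1)\,t_j(p),
\]
where the constant $C_1\geq1$ is fixed below. The first property follows
by exchanging the sums over $m$ and $j$.

Let $I\in\cG_m$ and $x=x_I$. Say that a cube $Q\supseteq I$ has
\emph{class} $j$ if
\[ 2^{-j-1}<\Pr\nolimits_x(R(x)\leq256\ell_Q)\leq2^{-j}.
\]
This probability is at least $u_I$, so $0\leq j\leq m$.

Let $Q$ have class $j$ and side length $\ell$. Let $p\in7Q\cap\Omega$, so
that $|p-x|\leq4\ell$, and let $y=(260\ell)^2t_j(p)$. Consider the event
\[ E=\{R(x)\leq256\ell\ \text{ and }\ R(p)^{-2}\leq t_j(p)\}.
\]
By (\ref{eqHar}), $\Pr_p(E)\geq c_12^{-j-1}-c_02^{-j}=c_02^{-j}$. On $E$,
we have $R(p)\leq260\ell$. Since $E$ is nonempty, this implies $y\geq1$.
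On $E$, we also have, for all $t\leq\tau$,
\[ \sqrt t\leq s_t(p)\leq\frac{\sqrt y}{260\ell}
   \qquad\text{and}\qquad
   s_t(x)\leq s_t(p)+4\ell t\leq\frac y\ell .
\]
By the first bound and Lemma~\ref{lemL},
$\Pr_x(E)\geq e^{-Cy}\Pr_p(E)$. By the second, $\ell/R(x)\leq y$ on $E$.
Let $y_Q\geq1$ be the infimum of $y$ over $p\in7Q\cap\Omega$. We obtain,
for a constant $C_1\geq1$,
\[ \IE_x\left(\mathbf 1\{R(x)\leq256\ell_Q\}\,e^{-\ell_Q/R(x)}\right)
   \geq c_02^{-j}e^{-C_1y_Q}.
\]

Sum this inequality over the cubes of class $j$. Their side lengths are
distinct powers of two, so the sum inside the expectation is at most
$\sum_{i\geq0}e^{-2^i/256}\leq C$. It vanishes unless
$R(x)\leq256\ell_Q$ for the largest cube of the class, and this event has
probability at most $2^{-j}$. Hence
\[ \sum_{Q\text{ of class }j}e^{-C_1y_Q}\leq C .
\]
For a cube of class $j$, we have
$K_Q(T_m)\geq C_1(m-j+1)y_Q\geq C_1y_Q+m-j\geq1$. Summing over $j$ gives
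the second property.
\end{proof}

By Lemmas~\ref{lemPrice} and~\ref{lemKraft}, every target set contained in
$\cG_m$ has price at most $C\int T_m\,d\mu$. Using (\ref{eqInfo}) and
Lemma~\ref{lemPack}, we conclude that
\[ \IE_\mu(M^2)\leq CD\sum_m2^{-m}\int T_m\,d\mu\leq CD\cdot\IE_\mu(\tau).
\]
This proves Lemma~\ref{lemOne}.

\subsection{Many Coins}

Consider any algorithm that makes at most $B$ flips. We may assume that it
draws $B$ coins at the start. Its transcript consists of its random bits
and all outcomes. Let $M_i$ be the final value of $M$ for coin $i$, with
$M_i=0$ if the coin is never flipped. Relative to $\mu$, the transcript
has likelihood ratio $\prod_i(1+M_i)$ under $\pi$ and $\prod_i(1-M_i)$
under $\pi'$.

Condition on the random bits and on the infinite sequences of outcomes of
all coins other than $i$. The number of flips of coin $i$ is then either
identically zero, or a stopping time as in Lemma~\ref{lemOne}. In both
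cases, $M_i$ has mean $\int h\,d\mu=0$. Therefore
\begin{equation}\label{eqMany}
 \IE_\mu(M_i)=0\qquad\text{and}\qquad\sum_i\IE_\mu(M_i^2)\leq CDB .
\end{equation}
The Hellinger affinity of the transcripts under $\pi$ and $\pi'$ is
\[ \IE_\mu\left(\prod_i\sqrt{1-M_i^2}\right)
   \geq1-\sum_i\IE_\mu(M_i^2)\geq1-CDB .
\]
Their total variation distance is thus at most $\sqrt{2CDB}$. If the
algorithm names the correct bag with probability at least $3/4$ in both
cases, then this distance is at least $1/2$, and so $B\geq c/D$.

Conversely, run the algorithm of Lemma~\ref{lemUp} on
$n=\lceil C/H\rceil$ coins, and compare the average output with
$\int g\,d\mu$. Both bags are at most $2\mu$. By Chebyshev's inequality,
the answer is wrong with probability at most $1/8$ if $C$ is large enough.
Since $H\leq4$, the expected number of flips is $O(P/H)=O(1/D)$. By
Markov's inequality, stopping at eight times this bound adds at most $1/8$
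to the error probability. We have proved our main result.

\begin{theorem}\label{thmTest}
Let $\pi\neq\pi'$ be two bags. The least $B$ for which some algorithm
makes at most $B$ flips and, on each of the two bags, names that bag with
probability at least $3/4$ is
\[ \Theta\left(\frac1{D(\pi,\pi')}\right).
\]
\end{theorem}

The lower bound also holds for the expected number of flips on either one
of the bags, if the error probability is at most $1/8$. Indeed, we can
stop at eight times this expectation and name the other bag.

\section{The Optimal Error of Estimation}

Let $\cP$ be a nonempty convex set of bags that is closed, and hence
compact, under weak convergence. Let $F:\cP\to\IR$ be affine and
continuous. For $F(\pi)=\int f\,d\pi$, these assumptions hold in each of
the following cases:
\begin{itemize}
\item $\cP$ consists of all bags on a closed set, and $f$ is continuous on
      that set;
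\item $\cP=\{\pi:\pi\leq2\nu\}$ for an arbitrary bag $\nu$, and
      $f\in L^1(\nu)$.
\end{itemize}
In the second case, continuity follows by approximating $f$ in $L^1(\nu)$
by continuous functions. For a real number $x>0$, let
\[ \omega(x)=\sup\{|F(\pi)-F(\pi')|:\pi,\pi'\in\cP,\ D(\pi,\pi')\leq1/x\}.
\]
For $t\in(0,1]$, we can \emph{shrink} the pair $(1\pm h)\mu$ to the pair
$(1\pm th)\mu$. This stays within $\cP$ and leaves $\mu$ unchanged. It
multiplies $F(\pi)-F(\pi')$ by $t$ and $D$ by $t^2$. Consequently,
\begin{equation}\label{eqScale}
 \omega(x)\leq\omega(t^2x)\leq\omega(x)/t .
\end{equation}
We may assume that $F$ is not constant, so that $\omega(x)>0$ for all $x$.
Let $0<\delta\leq1/4$, and let $B'=B/\ln(1/\delta)$.

For the lower bound, take a pair with $D\leq1/B'$ whose values of $F$
differ by at least $\omega(B')/2$, and shrink it by a factor $t\leq1/2$.
Then $|M_i|\leq1/2$, so $-\ln(1+M_i)\leq-M_i+M_i^2$. By (\ref{eqMany}),
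the Kullback--Leibler divergence of the transcript under $\mu$ from the
transcript under $(1+th)\mu$ is at most $Ct^2\ln(1/\delta)$. A test
between these two bags with both error probabilities at most $\delta$
requires a divergence of at least
\[ (1-2\delta)\ln\frac{1-\delta}{\delta}\geq\frac14\ln\frac1\delta .
\]
For a small constant $t$, there is no such test. The values of $F$ on the
two bags differ by at least $t\omega(B')/4$. So no algorithm has an error
below $t\omega(B')/8$ with probability $1-\delta$ on both.

For the upper bound, let $n\geq1$ be an integer, and write
$\omega=\omega(n)$. For $\pi,\pi'\in\cP$ and a realizable triple
$(g,V,N)$, define
\[ \Phi=F(\pi)-F(\pi')-\int g\,d(\pi-\pi')
        +\int\left(\frac V{n\omega}+\omega N\right)d\,\frac{\pi+\pi'}2 .
\]
We claim that, for each pair, some triple has $\Phi\leq C\omega$. Let
$\Delta=F(\pi)-F(\pi')$. If $\Delta\leq\omega$, take the zero triple.
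Otherwise, shrinking the pair shows that
$D(\pi,\pi')\geq\Delta^2/(n\omega^2)$. With probability $1/P$, run the
algorithm of Lemma~\ref{lemUp} and multiply its output by $P\Delta/H$.
With the remaining probability, return $0$ without a flip. The resulting
triple satisfies
\[ \int g\,d(\pi-\pi')=\Delta,\qquad
   \int V\,d\mu\leq\frac{CP\Delta^2}H\leq Cn\omega^2,\qquad
   \int N\,d\mu\leq C,
\]
which proves the claim.

We now use the Kneser--Fan minimax theorem (see~\cite{sion}). If $X$ is
compact and convex, $Y$ is convex, and $\Phi(x,y)$ is affine in each
argument and continuous in $x$, then
$\inf_y\sup_x\Phi=\sup_x\inf_y\Phi$. The realizable triples form a convex
set, because an algorithm can choose at random between two others. So one
triple satisfies $\Phi\leq C\omega$ for all pairs in $\cP\times\cP$.

Taking $\pi=\pi'$ shows that $\int V\,d\pi\leq Cn\omega^2$ and
$\int N\,d\pi\leq C$ for all $\pi\in\cP$. Since $V,N\geq0$, the quantity
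$F(\pi)-\int g\,d\pi$ varies by at most $C\omega$ over $\cP$. Average the
outputs for $n$ coins, and add any one value of this quantity. By the
inequalities of Chebyshev and Markov, with probability at least $3/4$ this
uses at most $Cn$ flips and has error at most $C\omega$.

Stop each such run after $Cn$ flips, and return the median of
$O(\ln(1/\delta))$ runs. For $n=\lfloor cB'\rfloor\geq1$, this respects
the budget. By (\ref{eqScale}), the error is $O(\omega(B'))$ with
probability at least $1-\delta$. If $\lfloor cB'\rfloor=0$, return any
value of $F$. Since $D\leq4$, the error is then at most
$\omega(1/4)=O(\omega(B'))$. We have shown the following.

\begin{theorem}\label{thmEst}
Let $\cP$ be a nonempty closed convex set of bags, let $F$ be a continuous
affine functional on $\cP$, let $B\geq1$, and let $0<\delta\le1/4$. The
infimum of all $\eta$ for which some algorithm makes at most $B$ flips
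and, for every $\pi\in\cP$, estimates $F(\pi)$ to within $\eta$ with
probability at least $1-\delta$ is
\[ \Theta\left(\omega\left(\frac B{\ln(1/\delta)}\right)\right).
\]
The constants depend only on $k$.
\end{theorem}

\section{Two Applications}

\subsection{A Bag Against a Single Bias}

Let $\pi'$ be the point mass at $q\in\Omega$, let $\pi\neq\pi'$, and let
\[ \eps=\sup_{r>0}\ r\sqrt{\pi(|p-q|\geq r)} .
\]
Integrating the tail bound $\min\{1,\eps^2/r^2\}$ gives
$\int|p-q|\,d\pi\leq2\eps$. We show that $D=\Theta(\eps^2)$.

Take any target set, and let $r$ be the least side length of a cube
$Q\in\cT$ with $q\in7Q$. The price is at least $1/(2r^2)$. A leaf $I$ with
$q\notin7I$ lies in a cube $Q'$ with $q\notin7Q'$ and
$\ell_{Q'}\geq r/2$. So $3I$ is at distance at least $r$ from $q$, and
$\theta(I)\leq2\pi(3I)$. These contrasts sum to at most $2\eps^2/r^2$. At
most one leaf has $q\in7I$. Its bumps are $(k/r)$-Lipschitz and
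$\mu(7I)\geq1/2$, so its contrast is at most $C\eps^2/r^2$. Hence
$D\leq C\eps^2$.

Conversely, choose $r$ with $\pi(|p-q|\geq r)\geq\eps^2/(2r^2)$. Consider
the cubes with side length $\ell\in(r/16,r/8]$ that meet
$\{p:|p-q|\geq r\}$ and have positive $\pi$-measure. Their enlargements
$7I$ are at distance at least $r/2$ from $q$, so
$\sum_I\pi(7I)\leq C\eps^2/r^2$. Using the bumps $c\chi_I$ and the
Cauchy--Schwarz inequality, we get
\[ \sum_I\theta(I)\geq c\sum_I\frac{\pi(I)^2}{\pi(7I)}
   \geq c\,\frac{(\sum_I\pi(I))^2}{\sum_I\pi(7I)}\geq c\,\frac{\eps^2}{r^2}.
\]
According to their coordinates modulo $8\ell$, these cubes split into at
most $8^k$ target sets. In the tree of each, we have
$W_Q\leq C\mu(7Q)/\ell^2$, that is, $W_Q/w_Q\leq C\ell_Q^2/\ell^2$. So
each price is at most $C/\ell^2$, and $D\geq c\eps^2$.

\begin{theorem}\label{thmWeak}
Distinguishing a bag $\pi$ from the bag that contains only the bias $q$
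takes $\Theta(1/\eps^2)$ flips, where
$\eps^2=\sup_{r>0}r^2\,\pi(|p-q|\geq r)$.
\end{theorem}

\subsection{The Density at a Point}

Let $\cP$ consist of the bags with a $1$-Lipschitz density on $\Omega$,
and let $F$ be the density at the center $q$ of $\Omega$. These densities
lie between $2^k-1/2$ and $2^k+1/2$. By the Arzel\`a--Ascoli theorem,
$\cP$ is closed and $F$ is continuous. For $0<r\leq1$, let
\[ \Lambda(r)=\begin{cases}
     1/r & \text{if }k=1,\\
     \log(4/r)\log\log(4/r) & \text{if }k=2,\\
     1 & \text{if }k\geq3 .
   \end{cases}
\]

Let $\mu\in\cP$, and let $I$ be a cube such that $3I$ contains a point
within distance $1/8$ of $q$. We claim that
$\price(\{I\})=\Theta(\Lambda(\ell_I))$. Let
$Q_0\supset\cdots\supset Q_j=I$ be the path from the root. Then
$w_{Q_i}=\Theta(2^{i(2-k)})$, and the price is at most
\[ \sum_{i=0}^jw_{Q_i}\left(1+\ln(W_{Q_i}/w_{Q_i})\right).
\]
This is $O(2^j)$ if $k=1$, $O(\sum_i\ln(j-i+2))$ if $k=2$, and $O(1)$ if
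$k\geq3$. For $k\neq2$, the matching lower bound is
$\max\{w_I,1\}$. For $k=2$ and $6\leq i<j$, the sets
$7Q_i\setminus7Q_{i+1}$ are disjoint subsets of $\Omega$ with measure
$\Theta(4^{-i})$. On the $i$-th set, the integrand in (\ref{eqD}) is at
least $c\,4^i\ln(j-i+2)$. Summing over $i$ proves the claim. Any target
set that contains $I$ has at least the same price.

Let $\eta\leq1/32$, and assume that two densities in $\cP$ differ by at
least $\eta$ at $q$. Take a cube $I$ containing $q$ with
$\eta/16<\ell_I\leq\eta/8$. On $3I$, the difference of the densities has
constant sign and absolute value at least $\eta/2$. Hence
$\theta(I)\geq c\eta^{k+2}$, and $D\geq c\eta^{k+2}/\Lambda(\eta)$.

For the converse, let $\pi$ be uniform. Obtain $\pi'$ by adding
$\eta\,\phi((p-q)/\eta)$ to its density, where
\[ \phi(x)=\max\{0,1-|x|\}-\max\{0,1-|x-(3,0,\ldots,0)|\}.
\]
Then $\pi'\in\cP$ and $F(\pi')-F(\pi)=\eta$. Take any target set that has
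a member with nonzero contrast, and let $r$ be the least side length of
such a member. For each such member $I$, the set $3I$ contains a point
within distance $4\eta$ of $q$. So the price is at least $c\Lambda(r)$.
\begin{itemize}
\item Assume that $r\leq\eta$. By the Cauchy--Schwarz inequality, the
      contrasts sum to at most $C$ times the squared $L^2$ distance
      between the densities, which is $O(\eta^{k+2})$. Also,
      $\Lambda(r)\geq\Lambda(\eta)$.
\item Assume that $r>\eta$. There are at most $C$ such members of each
      side length, and each has $\theta(I)\leq C\eta^{2k+2}/\ell_I^k$. The
      contrasts thus sum to at most $C\eta^{k+2}(\eta/r)^k$. Also,
      $\Lambda(r)\geq c(\eta/r)\Lambda(\eta)$.
\end{itemize}
In both cases, the ratio in (\ref{eqD}) is at most
$C\eta^{k+2}/\Lambda(\eta)$. Theorem~\ref{thmEst} now gives our last
result.

\begin{theorem}\label{thmDens}
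Let $0<\delta\leq1/4$, and let $\eta>0$ be sufficiently small in terms of
$k$. The number of flips needed to estimate a $1$-Lipschitz density of
biases at the center of $\Omega$ to within $\eta$, with probability at
least $1-\delta$, is
\[ \begin{cases}
    \Theta\left(\eta^{-4}\log(1/\delta)\right) & \text{if }k=1,\\
    \Theta\left(\eta^{-4}\log(1/\eta)\log\log(1/\eta)\log(1/\delta)\right)
        & \text{if }k=2,\\
    \Theta\left(\eta^{-k-2}\log(1/\delta)\right) & \text{if }k\geq3 .
   \end{cases}
\]
\end{theorem}

If the biases were visible, then $\Theta(\eta^{-k-2})$ coins would be
needed at constant confidence~\cite{stone}. For $k\geq3$, flips therefore
achieve the same rate. For $k=2$, the iterated logarithm of~\cite{ss}
appears in the optimal rate, and it comes from the entropy term in
(\ref{eqD}).

\begin{openproblem}
Lemma~\ref{lemL} requires the biases to stay away from $0$ and $1$. What
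replaces the formula (\ref{eqD}) for bags on all of $[0,1]$, where a
single flip can exclude a bias with certainty?
\end{openproblem}

\end{document}
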